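# A DIMENSION-FREE INVARIANCE PRINCIPLE FOR VISIT COUNTS AND THE CONVERGENCE TIME OF THE STOCHASTIC RULER METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many random search methods for discrete stochastic optimization report the state that a Markov chain has visited most often. We couple the visit counts of any irreducible finite Markov chain with a Brownian motion. In all seminorms at once, the mean error over $n\ge t_*$ steps is at most $C(t_*/n)^{1/8}$ times the combined Gaussian fluctuations of the chain and of independent sampling. The constant $C$ is universal. The time $t_*$ is the cover time for a reversible chain, and the cover time of the additive reversibilization otherwise. For every lazy reversible chain, this threshold has the best possible order.

We then study the stochastic ruler method with a unique optimum and acceptance probabilities bounded away from zero and one. When convergence takes much longer than $t_*$, we find the mean convergence time of the visit-count estimator, including its leading constant. In that regime, counting entries is asymptotically no slower under a condition of Alrefaei and Andradóttir, and the same is true of the best average if the ruler covers the observations. On large complete neighborhoods counting entries is strictly faster, contrary to an earlier prediction.

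## 1 INTRODUCTION

A random search method needs a rule for moving and a rule for estimating the optimal solution. The stochastic ruler method of Yan and Mukai (1992) reports its current state. Andradóttir (1995) reports the most visited state, and Andradóttir (1999) studies the state with the best average observation. Alrefaei and Andradóttir (1997, 2005) attach three estimators to one stochastic ruler chain, based on visits, on entries, and on averages. They give conditions for almost sure convergence, and they predict the relative speeds from stationary distributions and experiments.

Deciding such questions for large problems requires the joint fluctuations of all the counts, at a time that grows with the problem. Strong approximations for Markov chains, such as that of Merlevède and Rio (2015), have constants that depend on the chain. For sums of independent vectors, Chernozhukov, Chetverikov, and Kato (2017) treat rectangles, with errors that involve the logarithm of the dimension. Bonis (2020) and Eldan, Mikulincer, and Zhai (2020) construct couplings in the Euclidean norm.

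The closest earlier work rests on the Ray–Knight theorem of Eisenbaum et al. (2000). Ding, Lee, and Peres (2012) use it to express cover and blanket times through the Gaussian free field, up to constants. Zhai (2018) sharpens the cover time estimate, and Abe (2015) finds the extreme local times on the two-dimensional torus. That theorem requires reversibility and exponential holding times. The holding times change the limiting covariance, and removing holding times is exactly what distinguishes entries from visits.

Our main result is an invariance principle for the discrete counts themselves. It requires neither reversibility nor aperiodicity, it holds in every seminorm, and its constant does not depend on the number of states. Its proof uses no isomorphism theorem. The central step, Lemma 4, couples a compound Poisson vector with a Gaussian vector, with a relative error controlled by the Gaussian width of the set of jumps.

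Section 2 recalls the three algorithms, and Section 3 proves the invariance principle. Section 4 deduces the convergence time of the most visited state for general chains. Sections 5 and 6 treat entries and averages. Section 7 works out the complete neighborhood structure, and Section 8 states what remains open.

## 2 THE STOCHASTIC RULER METHOD

The problem is to minimize $f(x)=E[H(x)]$ over a finite set $\mathcal S$ with at least two elements.

**Assumption 1** *The weights $R'(x,z)\ge0$ are symmetric and vanish for $x=z$, and the pairs with positive weight form a connected graph. We put $D(x)=\sum_zR'(x,z)$.*

From state $x$, a candidate $z$ is drawn with probability $R'(x,z)/D(x)$. Independent observations of $H(z)$ are compared with independent rulers $\Theta$, uniform on $(a,b)$. The candidate is rejected as soon as an observation exceeds its ruler, and is accepted after passing $M$ comparisons.

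Put $p(z)=\Pr\{H(z)\le\Theta\}$ and $w(z)=p(z)^M$. The resulting chain $\{X_k\}$ has transition probabilities
$$P(x,z)=R'(x,z)w(z)/D(x),\qquad z\ne x.$$
It is reversible, with stationary distribution $\pi\propto Dw$. It enters $x$ at the long-run rate $c(x)=\pi(x)(1-P(x,x))$.

Alrefaei and Andradóttir (1997) consider three estimates $X_k^*$ of the optimal solution.

- **Algorithm 1** maximizes the number of visits to $x$, divided by $D(x)$.
- **Algorithm 2** maximizes the number of visits to $x$ by the embedded jump chain, divided by $D(x)$.
- **Algorithm 3** minimizes the average observation over the states sampled so far.

**Assumption 2** *The function $p$ has a unique maximizer $x^*$, and $\delta\le w(x)\le1-\delta$ for all $x$, where $\delta>0$.*

Under their assumption on the ruler, $x^*$ minimizes $f$. They expect Algorithm 2 to improve on Algorithm 1 under their equation (5), which reads
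$$P(x^*,x^*)\le P(x,x)\quad\text{for all }x\in\mathcal S.\tag{1}$$
They expect the opposite when all states are neighbors. Their experiments favor Algorithm 3.

**Definition 1** *The convergence time of an estimator is $T=\min\{k:X_j^*=x^*\text{ for all }j\ge k\}$. We write $T_i$ for that of Algorithm $i$.*

## 3 THE INVARIANCE PRINCIPLE

In Sections 3 and 4, $P$ is any irreducible transition matrix on $\mathcal S$, with stationary distribution $\pi$. The starting state is arbitrary throughout. The letter $C$ denotes positive universal constants, $C_q$ may depend on $q$, and $\asymp$ means equality up to universal factors. For a real random variable $X$, put $|X|_q=(E|X|^q)^{1/q}$.

Let $V_k(x)$ count the occurrences of $x$ among $X_0,\dots,X_{k-1}$, and put
$$U_t=V_{\lfloor t\rfloor}-\lfloor t\rfloor\pi,\qquad \|y\|_\pi=\max_x|y(x)|/\pi(x).$$
Let $\xi$ be the Gaussian limit in law of $U_n/\sqrt n$, and let $B$ be a Brownian motion with $B_1\sim\xi$. Let $\zeta$ be the corresponding limit for independent samples from $\pi$, taken independent of $\xi$.

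**Definition 2** *The time $t_*$ is the largest, over starting states, of the expected time in which the chain $(P+P^*)/2$ visits all states. Here $P^*$ is the time reversal of $P$.*

**Theorem 1** *The chain and $B$ can be defined on one probability space so that, for every seminorm on $\mathbb R^{\mathcal S}$ and every $n\ge t_*$,*
$$E\sup_{t\le n}\|U_t-B_t\|\le C\Big(\frac{t_*}{n}\Big)^{1/8}\sqrt n\;E\|\xi+\zeta\|.$$

**Proposition 2** *Suppose that $P(x,x)\ge h>0$ for all $x$. Then $E\|\xi+\zeta\|\le h^{-1/2}E\|\xi\|$ for every seminorm. If $P$ is also reversible and $n\le ht_*/C$, then every coupling satisfies*
$$E\|U_n-B_n\|_\pi\ge\tfrac14\sqrt{hn}\;E\|\xi+\zeta\|_\pi.$$

Thus, for a lazy reversible chain, the cover time is the time scale on which the counts become Gaussian.

### 3.1 Two Lemmas in Euclidean Space

Let $Z$ be a standard Gaussian vector in a finite-dimensional Euclidean space with length $|\cdot|$. The width of a bounded set $J$ is $\operatorname{wd}(J)=E\sup_{v\in J}|\langle v,Z\rangle|$. We use the following standard facts (Ledoux and Talagrand 1991).

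- Enlarging the covariance of a centered Gaussian vector does not decrease the mean of any convex function. For the mean of a maximum, it suffices to enlarge the variances of the increments (Sudakov–Fernique).
- A seminorm of a centered Gaussian vector has $L^q$ norm at most $C\sqrt q$ times its mean.
- We have $\|v\|\le C|v|\,E\|Z\|$ for every $v$, and $|v|\le C\operatorname{wd}(J)$ for $v\in J$.

**Lemma 3** *Let $W_0=0,W_1,\dots,W_n$ be a martingale with increments in $J\cup\{0\}$, where $\operatorname{wd}(J)\le g$ and $g>0$. Suppose that the conditional covariances of its increments sum to at most $\rho I$, where $\rho$ may be random. Then, for every seminorm and $q\ge1$,*
$$\big|\max_k\|W_k\|\big|_q\le C_q\big(|\rho|_q^{1/2}+g\big)E\|Z\|.$$

*Proof.* Write $\mu=E\|Z\|$ and $\|v\|=\sup_{s\in K}\langle s,v\rangle$, with $K$ compact, convex and symmetric. Put $d(s,s')=\sup_{v\in J}|\langle v,s-s'\rangle|$.

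First let $\rho=r$ be constant. Freedman's (1975) inequality gives
$$\Pr\{|\langle s-s',W_n\rangle|>\sqrt{2ur}\,|s-s'|+u\,d(s,s')\}\le2e^{-u}.$$
For processes with such increments, generic chaining (Talagrand 2014; Dirksen 2015, Theorem 3.5) bounds the $L^q$ norm of $\|W_n\|$ by
$$C_q\big(\sqrt r\,\gamma_2(K,|\cdot|)+\gamma_1(K,d)\big).$$
Here $\gamma_j(K,d)=\inf\sup_s\sum_k2^{k/j}d(s,K_k)$, where $K_0$ is a single point of $K$ and $K_k\subset K$ has at most $2^{2^k}$ points.

The majorizing measure theorem (Talagrand 2014) provides partitions of $K$ into at most $2^{2^k}$ cells, trivial for $k=0$, such that
$$\sup_s\sum_k2^{k/2}\operatorname{diam}A_k(s)\le C\mu,$$
where $A_k(s)$ is the cell containing $s$. In particular $\gamma_2\le C\mu$.

The dual Sudakov inequality (Ledoux and Talagrand 1991, Section 3.3) covers the Euclidean unit ball by $\exp(Cg^2/\varepsilon^2)$ balls of $d$-radius $\varepsilon$. Hence each cell $A$ of level $k$ splits into at most $2^{2^k}$ pieces of $d$-diameter at most $Cg2^{-k/2}\operatorname{diam}A$. Take one point from each piece to form $K_{k+1}$. Since also $d(s,s')\le Cg|s-s'|$, we get $\gamma_1\le Cg\mu$. Doob's inequality completes the case of constant $\rho$.

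In general, put $r_j=4^j(|\rho|_q+g^2)$. Stop the martingale just before its accumulated conditional covariance ceases to be at most $r_jI$. This changes nothing on $\{\rho\le r_j\}$. Apply the constant case in $L^{4q}$, followed by Hölder's inequality. The event $\{r_{j-1}<\rho\le r_j\}$ then contributes at most
$$C_q\sqrt{r_j}\,\mu\,\Pr\{\rho>r_{j-1}\}^{3/(4q)}\le C_q2^{-j/2}\sqrt{r_0}\,\mu$$
to the $L^q$ norm. The event $\{\rho\le r_0\}$ contributes at most $C_q\sqrt{r_0}\,\mu$. Summing proves the lemma. ∎

The next proof uses Gaussian smoothing in the spirit of Ledoux, Nourdin, and Peccati (2015) and Bonis (2020). To handle arbitrary seminorms, we keep the remainder as a single vector and apply the Maurey–Pisier inequality (Pisier 1986):
$$E\|R(Z)-ER(Z)\|\le C\,E\|DR(Z)Z'\|.\tag{2}$$
Here $R$ is a smooth vector-valued map, $R$ and its derivative $DR$ grow at most exponentially, and $Z'$ is an independent copy of $Z$.

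**Lemma 4** *Let $\nu$ be a finite measure on a set $J$ with $\operatorname{wd}(J)\le\omega$, where $0<\omega\le1$. Suppose that $\int v\,d\nu=0$ and $\Sigma=\int vv^{\mathsf T}d\nu\le I$. Let $\Pi$ be the sum of the points of a Poisson process of intensity $\nu$, and let $G\sim N(0,\Sigma)$. There is a coupling such that, for every seminorm,*
$$E\|\Pi-G\|\le C\sqrt\omega\;E\|Z\|.$$

*Proof.* First fix the seminorm, and put $\mu=E\|Z\|$. By Kantorovich duality it suffices to bound $|E\psi(\Pi)-E\psi(G)|$ for functions $\psi$ that are 1-Lipschitz in this seminorm. By mollification we may take $\psi$ smooth with bounded derivatives.

For $0\le\theta\le1$, let $\Pi_\theta$ have intensity $\theta\nu$, and put
$$A=\omega I+(1-\theta)\Sigma,\qquad F(y)=E\psi(y+A^{1/2}Z),\qquad \Psi(\theta)=EF(\Pi_\theta).$$
The values $\Psi(0)$ and $\Psi(1)$ are within $\sqrt\omega\,\mu$ of $E\psi(G)$ and $E\psi(\Pi)$, respectively. Since $\int v\,d\nu=0$, the derivative $\Psi'(\theta)$ is the mean, at $y=\Pi_\theta$, of
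$$\int\big[F(y+v)-F(y)-\langle\nabla F(y),v\rangle-\tfrac12\langle\nabla^2F(y)v,v\rangle\big]d\nu(v).\tag{3}$$
The bracket equals $\int_0^1\langle\nabla F(y+uv)-\nabla F(y)-u\nabla^2F(y)v,\,v\rangle\,du$.

Put $\tilde v=A^{-1/2}v$ and $L_{u,v}(z)=\exp(u\langle\tilde v,z\rangle-u^2|\tilde v|^2/2)$. Shifting the Gaussian variable gives
$$\nabla F(y+uv)=E\big[\nabla\psi(y+A^{1/2}Z)L_{u,v}(Z)\big].$$
Therefore (3) equals $\int_0^1E\langle\nabla\psi(y+A^{1/2}Z),R_u(Z)\rangle\,du$, where
$$R_u(z)=\int\big[L_{u,v}(z)-1-u\langle\tilde v,z\rangle\big]\,v\,d\nu(v).$$
It follows that $|\Psi'(\theta)|\le\sup_uE\|R_u(Z)\|$.

We have $ER_u(Z)=0$ and
$$DR_u(z)=u\Big(\int(L_{u,v}(z)-1)\,vv^{\mathsf T}d\nu\Big)A^{-1/2}.$$
Since $\Sigma\le I$ and $A^{-1/2}\Sigma A^{-1/2}\le(1-\theta)^{-1}I$, the Cauchy–Schwarz inequality bounds the operator norm of this matrix by
$$(1-\theta)^{-1/2}\sup_{v\in J}|L_{u,v}(z)-1|.$$
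Because $A\ge\omega I$, the variable $N=\sup_{v\in J}|\langle\tilde v,Z\rangle|$ has mean at most $\sqrt\omega$, and $|\tilde v|^2\le C\omega$. The Gaussian moment bounds give
$$E\sup_{v\in J}|L_{u,v}(Z)-1|\le E[(N+C\omega)e^N]\le C\sqrt\omega.$$
Now (2) and covariance comparison yield $|\Psi'(\theta)|\le C\sqrt\omega\,\mu(1-\theta)^{-1/2}$. Integrating proves the bound for the fixed seminorm.

Finally, the couplings form a weakly compact convex set, and the seminorms with $E\|Z\|=1$ form a convex set. The cost $E\|\Pi-G\|$ is affine in each argument and lower semicontinuous in the coupling. The minimax theorem (Fan 1953) gives one coupling that serves all seminorms. ∎

### 3.2 The Geometry of the Chain

Let $E_0$ be the space of row vectors on $\mathcal S$ with sum zero, and let $e_x$ be the unit vector at $x$. For a function $\varphi$ on $\mathcal S$, put
$$Q(\varphi)=\sum_x\pi(x)\operatorname{Var}_x\varphi(X_1),\qquad \bar Q(\varphi)=\sum_{x,z}\pi(x)P(x,z)(\varphi(z)-\varphi(x))^2.$$
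Then
$$\bar Q(\varphi)=Q(\varphi)+\sum_x\pi(x)[(I-P)\varphi(x)]^2=2\sum_x\pi(x)\varphi(x)(I-P)\varphi(x).\tag{4}$$
Give $E_0$ the Euclidean length $|y|=\sup\{y\varphi:\bar Q(\varphi)\le1\}$. Its standard Gaussian vector satisfies $\operatorname{Var}(Z\varphi)=\bar Q(\varphi)$.

By the commute time identity, $2|e_x-e_z|^2$ is the commute time $\kappa(x,z)$ of $(P+P^*)/2$. Ding, Lee, and Peres (2012) prove that the cover time of a reversible chain is within universal factors of $(E\max_x\eta_x)^2$, where $\eta$ is centered Gaussian with $E(\eta_x-\eta_z)^2=\kappa(x,z)$. Hence the set $J_0=\operatorname{conv}\{e_x-e_z\}$ has width $g_0$ satisfying
$$g_0^2\asymp t_*\ge1.$$

The map $y\mapsto y(I-P)$ is a bijection of $E_0$. Call its inverse $\mathcal G$. Telescoping gives
$$U_k=\mathcal G\big(W_k+e_{X_0}-e_{X_k}\big),\qquad W_k=\sum_{j=1}^k\big(e_{X_j}-P(X_{j-1},\cdot)\big).\tag{5}$$
The martingale $W$ has increments in $J_0$ and limiting covariance form $Q\le\bar Q$. If $(I-P)\varphi=\phi$, then $(\mathcal Gy)\phi=y\varphi$. Thus $\operatorname{Var}(\xi\phi)=Q(\varphi)$, and (4) shows that $\mathcal GZ\sim\xi+\zeta$.

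Take $\phi=y/\pi$ with $y\in E_0$. By (4), $\bar Q(\varphi)=2y\varphi\le2|y|\bar Q(\varphi)^{1/2}$, so that
$$\operatorname{Var}\sum_x\frac{y(x)(\xi+\zeta)(x)}{\pi(x)}\le4|y|^2.\tag{6}$$
Equality holds for reversible chains. Indeed, in that case $y\psi=\frac12\bar Q(\varphi,\psi)$ for every $\psi$, where $\bar Q(\cdot,\cdot)$ is the associated bilinear form.

For $y\in E_0$, the norm $\|y\|_\pi$ is at most the range of $y/\pi$. Hence (6) gives
$$E\|\xi+\zeta\|_\pi\le2g_0.\tag{7}$$
With independent standard normal variables $Z_x$, we may write $\zeta(x)=\sqrt{\pi(x)}Z_x-\pi(x)\sum_z\sqrt{\pi(z)}Z_z$. Then (7) implies
$$E\max_x|Z_x|/\sqrt{\pi(x)}\le2g_0+1\le Cg_0.\tag{8}$$
In particular, the $j$th smallest value of $\pi$ is at least $\log(j+1)/(Cg_0^2)$.

*Proof of Proposition 2.* The increment $\varphi(X_1)-\varphi(x)$ vanishes with probability at least $h$. By the Cauchy–Schwarz inequality, $Q\ge h\bar Q$, which gives the first claim. In the reversible case, equality in (6) then gives $E\max_x\xi(x)/\pi(x)\ge\sqrt h\,g_0$. Counts are nonnegative, so $U_n/\pi\ge-n$ and
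$$E\|U_n-B_n\|_\pi\ge\sqrt{hn}\,g_0-n.$$
For $n\le hg_0^2/4$, the second claim follows from (7). ∎

### 3.3 The Coupling

We prove a slightly more general statement, which Section 6 also needs.

**Definition 3** *A marking assigns to each state $x$ a joint law for the next state and a mark. The next state has law $P(x,\cdot)$. The mark lies in a bounded subset $J$ of a Euclidean space, and has mean zero and covariance $\Sigma_x$. We require $\Sigma=\sum_x\pi(x)\Sigma_x\le I$. The sum of the first $\lfloor t\rfloor$ marks is denoted by $W_t$.*

The increments in (5) form a marking, which we call canonical.

**Theorem 5** *Consider a marking, and let $g\ge\max\{1,g_0,\operatorname{wd}(J)\}$. There is a coupling with a Brownian motion $\widetilde B$ of covariance $\Sigma$ such that, for all seminorms, $n\ge g^2$ and $q\ge1$,*
$$\big|\sup_{t\le n}\|U_t\|_\pi\big|_q\le C_q\,g\sqrt n,\tag{9}$$
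$$\big|\sup_{t\le n}\|W_t\|\big|_q\le C_q\sqrt n\,E\|Z\|,\tag{10}$$
$$E\sup_{t\le n}\|W_t-\widetilde B_t\|\le C\,g^{1/4}n^{3/8}E\|Z\|.\tag{11}$$

*Proof.* We may take $n$ to be an integer. Put $\mu=E\|Z\|$ and $S=\sup_{t\le n}\|U_t\|_\pi$. For any marking, the accumulated conditional covariance is
$$\sum_xV_n(x)\Sigma_x\le(n+S)I.$$
Apply Lemma 3 to the canonical marking and the seminorm $\|\mathcal G\,\cdot\|_\pi$. By (5) and (7),
$$|S|_q\le C_q\,g\big((n+|S|_q)^{1/2}+g\big).$$
Since $S$ is bounded and $n\ge g^2$, this proves (9). A second application of Lemma 3 proves (10).

We first prove (11) for one horizon $n$. Put $\omega=g/\sqrt n$. We may assume that $\omega$ is below a small universal constant, since otherwise (10) suffices for any coupling. Divide $[0,n]$ into $m=\lceil\omega^{-2/3}\rceil$ intervals of length $\ell=n/m\ge g^2/2$, with endpoints $t_j=j\ell$.

*Step 1: Replacing the chain by a compound Poisson process.* We use the classical stack construction (see Billingsley 1961). Each state $x$ holds an infinite stack of independent cards, each showing a next state and a mark. On every step from $x$, the chain uses the first unused card of that stack.

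Let $N_x$ be Poisson processes of rates $\pi(x)$, independent of each other and of the cards. Let $\Pi_t$ be the sum over $x$ of the first $N_x(t)$ marks in stack $x$. Then $\Pi$ is a centered compound Poisson process with covariance $\Sigma$ per unit time.

Fix $t\le n$. For $u\ge1$, Bernstein's inequality gives
$$\Pr\{|N_x(t)-t\pi(x)|>ug\sqrt n\,\pi(x)\}\le2\exp(-ug^2\pi(x)/C).$$
Sum over $x$, using the consequence of (8) noted above. Together with (9), this shows that
$$\rho=\max_x|V_{\lfloor t\rfloor}(x)-N_x(t)|/\pi(x)\quad\text{satisfies}\quad|\rho|_8\le Cg\sqrt n.$$

The vector $W_t-\Pi_t$ is the difference of two sums. The first runs over cards used by time $t$ whose positions exceed $N_x(t)$. It is a martingale sum, once the Poisson processes are included in the initial $\sigma$-field. The second runs over unused cards whose positions are at most $N_x(t)$. Given the used cards and the Poisson processes, these cards are independent and have their original laws.

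Each sum has accumulated conditional covariance at most $\rho I$. Apply Lemma 3 to the first sum, and conditionally to the second. The $L^8$ norm of $\|W_t-\Pi_t\|$ is then at most $C\sqrt{\omega n}\,\mu$. Consequently,
$$E\max_j\|W_{t_j}-\Pi_{t_j}\|\le Cm^{1/8}\sqrt{\omega n}\,\mu\le C\omega^{5/12}\sqrt n\,\mu.$$

*Step 2: Coupling at the grid points.* Consider the vector $\ell^{-1/2}(\Pi_{t_j}-\Pi_{t_{j-1}})_{j\le m}$ in the product of $m$ copies of the space. It is compound Poisson with covariance at most $I$. Its jumps lie in a union of $m$ copies of $\ell^{-1/2}J$, and this union has width at most
$$Cm^{1/8}g/\sqrt\ell\le C\omega^{7/12}.$$
The seminorm $\max_j\|\sqrt\ell\sum_{i\le j}v_i\|$ has Gaussian mean at most $C\sqrt n\,\mu$. Lemma 4 therefore gives a coupling, the same for all seminorms, with
$$E\max_j\|\Pi_{t_j}-\widetilde B_{t_j}\|\le C\omega^{7/24}\sqrt n\,\mu.$$
Sample the grid values of $\widetilde B$ from this coupling, given those of $\Pi$. Join them by independent Brownian bridges.

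*Step 3: Oscillation between grid points.* By (10) and the Markov property, the oscillation of $W$ on one interval has $L^8$ norm at most $C\sqrt\ell\,\mu$. The same bound holds for $\widetilde B$. The largest oscillation therefore has mean at most
$$Cm^{1/8}\sqrt\ell\,\mu\le C\omega^{1/4}\sqrt n\,\mu.$$
The three steps prove (11) for the horizon $n$.

Finally, concatenate these couplings over successive blocks of lengths $2^i\lceil g^2\rceil$, starting each from the current state. The law of each Brownian piece does not depend on that state, so the pieces are independent and form a Brownian motion. The errors sum geometrically, which gives (11) for all $n$ at once. ∎

*Proof of Theorem 1.* Apply Theorem 5 to the canonical marking and the seminorm $\|\mathcal G\,\cdot\|$, and put $B=\mathcal G\widetilde B$. The boundary term in (5) has seminorm at most $Cg_0E\|\xi+\zeta\|$, which is absorbed in the stated bound. ∎

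The same argument gives, for $n\ge t_*$,
$$\big|\sup_{t\le n}\|U_t\|\big|_q\le C_q\sqrt n\,E\|\xi+\zeta\|.\tag{12}$$
Each of these bounds on a supremum over $t\le n$ has a counterpart for $t\ge n$. Dividing the process by $t$ and summing over the intervals $[2^jn,2^{j+1}n]$ gives the same bound divided by $n$, up to a constant. We call this *dyadic summation*.

## 4 THE MOST VISITED STATE APPROACH

Let $D$ be any positive function such that $\pi/D$ has a unique maximizer $x^*$. Let $X_k^*$ maximize $V_{k+1}/D$, with ties broken arbitrarily. Define
$$\Delta_x=\frac{\pi(x^*)/D(x^*)}{\pi(x)/D(x)}-1,\qquad \Phi(y)=\max_{x\ne x^*}\frac1{\Delta_x}\Big(\frac{y(x)}{\pi(x)}-\frac{y(x^*)}{\pi(x^*)}\Big).$$
Put $\|y\|_\Delta=\max\{\Phi(y),\Phi(-y)\}$ and
$$Y=\max_{0\le t\le1}\Phi(B_t),\qquad\Gamma=E\|\xi\|_\Delta,\qquad\bar\Gamma=E\|\xi+\zeta\|_\Delta.$$
Symmetry and Doob's inequality give $\Gamma^2/4\le EY^2\le C\Gamma^2$. The next theorem compares $T$ with $Y^2$.

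**Theorem 6** *For integers $n\ge t_*$, put $\beta_n=C\big(\bar\Gamma(t_*/n)^{1/8}+\sqrt{t_*}\big)$. Then, for every $r>0$,*
$$\Pr\{Y>\sqrt n+r\}-\frac{\beta_n}r\le\Pr\{T\ge n\}\le\Pr\{Y\ge\sqrt n-r\}+\frac{\beta_n}r.\tag{13}$$
*With $s^2=\bar\Gamma^2+t_*$, we have $|T|_2\le Cs^2$ and*
$$|ET-EY^2|\le Cs^2(t_*/s^2)^{1/24}.\tag{14}$$
*In particular, $|ET-EY^2|\le\varepsilon\bar\Gamma^2+C_\varepsilon t_*$ for every $\varepsilon>0$.*

*Proof.* Some $x\ne x^*$ satisfies $V_k(x)/D(x)\ge V_k(x^*)/D(x^*)$ exactly when $\Phi(U_k)-U_k(x^*)/\pi(x^*)\ge k$. The same equivalence holds with strict inequalities. Put
$$\Lambda_n=\sqrt n\,\sup_{t\ge n}\frac{\Phi(U_t)-U_t(x^*)/\pi(x^*)}t,\qquad Y^{[n]}=\sqrt n\,\sup_{t\ge n}\frac{\Phi(B_t)}t.$$
Then
$$\{\Lambda_n>\sqrt n\}\subset\{T\ge n\}\subset\{\Lambda_n\ge\sqrt n\}.$$
By Brownian scaling and time inversion, $Y^{[n]}$ has the law of $Y$. Theorem 1, (9) and dyadic summation give $E|\Lambda_n-Y^{[n]}|\le\beta_n$. Markov's inequality proves (13).

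Likewise, (9) and (12) give $|\Lambda_n|_8\le Cs$. Hence $\Pr\{T\ge n\}\le C(s^2/n)^4$, and so $|T|_2\le Cs^2$. The variable $Y^2$ obeys the same tail bound.

Now put $\theta=t_*/s^2$, $r=s\theta^{1/24}$ and $n_1=s^2\theta^{-1/24}$. Sum (13) over $t_*\le n\le n_1$. The error terms add up to at most
$$C\big(s\,t_*^{1/8}n_1^{7/8}+\sqrt{t_*}\,n_1\big)/r\le Cs^2\theta^{1/24}.$$
Shifting $Y$ by $r$ changes its second moment by at most $Crs$. For both $T$ and $Y^2$, the omitted values of $n$ contribute at most $C(t_*+s^8/n_1^3)$. These estimates prove (14), and Young's inequality gives the last claim. ∎

## 5 THE EMBEDDED CHAIN APPROACH

We return to the chain of Section 2, for which $t_*$ is the cover time and $\kappa$ is the commute time. Put $m_1=\pi$ and $m_2=c$. For $i=1,2$, let
$$\Delta^{(i)}_x=\frac{m_i(x^*)/D(x^*)}{m_i(x)/D(x)}-1.$$
Let $B^{(i)}$ be a Brownian motion in $\mathbb R^{\mathcal S}$ with
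$$\operatorname{Var}\big(B_1^{(i)}(x)-B_1^{(i)}(z)\big)=2\kappa(x,z)-\frac1{m_i(x)}-\frac1{m_i(z)},\qquad x\ne z.\tag{15}$$
Its existence is shown below. When the gaps $\Delta_x^{(i)}$, $x\ne x^*$, are positive, define
$$Y_i=\max_{0\le t\le1}\ \max_{x\ne x^*}\frac{B_t^{(i)}(x)-B_t^{(i)}(x^*)}{\Delta_x^{(i)}}.$$

**Theorem 7** *Suppose that Assumptions 1 and 2 hold. For each $\varepsilon>0$ there is a constant $K$, depending only on $\varepsilon$ and $\delta$, with the following properties.*

1. *We have $|ET_1-EY_1^2|\le\varepsilon EY_1^2+Kt_*$.*
2. *If $x^*$ is the unique maximizer of $c/D$, $|\mathcal S|\ge4$, and all positive values of $R'$ are equal, then $|ET_2-EY_2^2|\le\varepsilon EY_2^2+Kt_*$.*
3. *If (1) holds, then $ET_2\le(1+\varepsilon)ET_1+Kt_*$.*

*Proof.* For $y\in E_0$, equality in (6) shows that $\sum_xy(x)\xi(x)/\pi(x)$ has variance $4|y|^2-\sum_xy(x)^2/\pi(x)$. We may therefore take $B^{(1)}=B/\pi$. Write $\Gamma_1$ and $\bar\Gamma_1$ for the quantities of Section 4. Since $P(x,x)\ge\delta$, Proposition 2 gives
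$$\bar\Gamma_1^2\le\Gamma_1^2/\delta\le4EY_1^2/\delta.$$
Part 1 now follows from Theorem 6.

Use primes for the embedded chain, and put $\alpha=\sum_xc(x)$. Then $\pi'=c/\alpha$ and $\bar Q'=\bar Q/\alpha$. Hence $g_0'=\sqrt\alpha\,g_0$ and $t_*'\asymp\alpha t_*$. The process $B^{(2)}=B'/(\sqrt\alpha\,\pi')$ satisfies (15).

Suppose that $x^*$ is the unique maximizer of $c/D$. Then $Y'=\sqrt\alpha\,Y_2$. Put $\bar\Gamma_2=\bar\Gamma'/\sqrt\alpha$. The quantities $\bar\Gamma_1$ and $\bar\Gamma_2$ are computed from the same Gaussian field, with increment variances $2\kappa$. They differ only in the gaps.

The time $T_2$ is the sum of the first $T'$ holding times. Conditioning on the embedded path gives
$$\alpha ET_2=E\sum_x\pi(x)V'_{T'}(x)/\pi'(x),$$
so that $|\alpha ET_2-ET'|\le E\|U'_{T'}\|_{\pi'}$. By (9) and dyadic summation,
$$\Big|\sup_k\frac{\|U_k'\|_{\pi'}}{k+s'^2}\Big|_2\le\frac{C\sqrt{t_*'}}{s'}.$$
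Since $|T'|_2\le Cs'^2$, the Cauchy–Schwarz inequality gives $|\alpha ET_2-ET'|\le Cs'\sqrt{t_*'}$. Applying Theorem 6 to the embedded chain, we obtain
$$|ET_2-EY_2^2|\le\varepsilon\bar\Gamma_2^2+C_\varepsilon t_*.\tag{16}$$

For part 2 it remains to show that $\bar\Gamma'\le C_\delta\Gamma'$. Let $A$ contain at most three states. A state of $A$ with a neighbor outside $A$ leaves $A$ in one embedded step with probability at least $\delta/3$. Any other state of $A$ has at most two neighbors, and moves to each with probability at least $\delta/2$. By connectivity, the restriction of $P'$ to $A$ has spectral radius $\varrho$ with $\varrho^3\le1-(\delta/3)^3$.

For a $\pi'$-centered function $\phi$ supported on $A$, the spectral theorem gives
$$\operatorname{Var}(\xi'\phi)=\langle\phi,(I+P')(I-P')^{-1}\phi\rangle_{\pi'}\ge\tfrac12\langle\phi,(I+P')\phi\rangle_{\pi'}\ge\tfrac{1-\varrho}2\operatorname{Var}(\zeta'\phi).$$
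Each increment of the Gaussian process defining $\Gamma'$ involves at most three states. The Sudakov–Fernique inequality therefore gives $\bar\Gamma'\le C_\delta\Gamma'$, which proves part 2.

For part 3, (15) allows us to write
$$B^{(1)}(x)=B^{(2)}(x)+d_xb(x),\qquad d_x^2=\frac1{c(x)}-\frac1{\pi(x)}=\frac{P(x,x)}{c(x)}.\tag{17}$$
Here the $b(x)$ are standard Brownian motions, independent of each other and of $B^{(2)}$. Condition (1) gives $\Delta_x^{(2)}\ge\Delta_x^{(1)}$, and hence $\bar\Gamma_2\le\bar\Gamma_1$. Together with (17) and Jensen's inequality, it also gives $EY_2^2\le EY_1^2$. Combine (16) with part 1. ∎

For fixed $\delta$, part 1 shows that $ET_1/EY_1^2\to1$ along every sequence of problems with $ET_1/t_*\to\infty$. This includes every sequence whose gaps tend to zero uniformly, however fast $|\mathcal S|$ grows, because $\Gamma_1\ge\sqrt\delta\,g_0/\max_x\Delta_x^{(1)}$.

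## 6 THE BEST AVERAGE ESTIMATE APPROACH

We now show that, near the optimal value, the noise in the averages is dominated by the holding time noise in (17) alone.

**Theorem 8** *Suppose that Assumptions 1 and 2 hold, and that $a\le H(x)\le b$ almost surely for all $x$. For every $\varepsilon>0$,*
$$ET_3\le(1+\varepsilon)ET_1+Kt_*,$$
*where $K$ depends only on $\varepsilon$, $\delta$ and $M$.*

*Proof.* Constants in this proof may depend on $\delta$ and $M$. Replace each observation by $(b-H(x))/(b-a)$. It lies in $[0,1]$, has mean $p(x)$, and has variance $\sigma_x^2\le p(x)(1-p(x))$. Algorithm 3 selects the largest average of these values. In stationarity, the mean number of observations at $x$ per iteration is
$$\lambda(x)=\frac{c(x)(1-w(x))}{w(x)(1-p(x))}\ge c(x).$$

Give $\mathbb R^{\mathcal S}$ the inner product under which $Z$ has covariance $\operatorname{diag}(M\lambda)$, and consider two markings. The first records the sum of the centered observations of an iteration, in the coordinate of the candidate. By Wald's identities it is centered, with $\Sigma=\operatorname{diag}(\lambda\sigma^2)$. Call its partial sums $W_t$. The second records the vector of numbers of observations, minus its conditional mean given the current state. Its averaged covariance is at most $\operatorname{diag}(M\lambda)$.

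Both kinds of marks lie in $2M\operatorname{conv}\{\pm e_x\}$. By (8) for the embedded chain,
$$E\max_x|Z_x|/\sqrt{c(x)}\le C\sqrt{t_*}.\tag{18}$$
Thus Theorem 5 applies to both markings with $g=C\sqrt{t_*}$.

Let $n_k(x)$ be the number of observations at $x$ in $k$ iterations, and put
$$\chi_n=\sup_{k\ge n}\max_x\Big|\frac{n_k(x)}{k\lambda(x)}-1\Big|.$$
The compensator of $n_k(x)/\lambda(x)$ is a weighted average of the values $V_k(z)/\pi(z)$. Hence (9), (10), (18) and dyadic summation give $|\chi_n|_q\le C_q\sqrt{t_*/n}$ for $n\ge t_*$.

Write $p^*=p(x^*)$, and define
$$\Phi_3(y)=\max_{x\ne x^*}\frac{y(x)/\lambda(x)-y(x^*)/\lambda(x^*)}{p^*-p(x)}.$$
Let $\|y\|_{(3)}$ be the same maximum with numerator $|y(x)|/\lambda(x)+|y(x^*)|/\lambda(x^*)$. We have $p^*-p(x)\ge\Delta_x^{(1)}/C$ and $d_x^2\ge\delta/c(x)$. So (17) and Jensen's inequality give $E\|Z\|_{(3)}\le C\Gamma_1$.

Put
$$\Lambda_n=\sqrt n\,\sup_{t\ge n}\frac{\Phi_3(W_t)+2\chi_n\|W_t\|_{(3)}}t+2\sqrt n\,\chi_n.$$
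The supremum is nonnegative, since $W_t/t\to0$. The event $\{T_3\ge n\}$ implies $\Lambda_n\ge\sqrt n$. This is immediate if $\chi_n>1/2$. Otherwise it follows on replacing $n_k(x)$ by $k\lambda(x)$ in the centered averages.

Let $Y_3=\max_{t\le1}\Phi_3(\widetilde B_t)$, with $\widetilde B$ as in Theorem 5. That theorem shows that $|\Lambda_n|_8\le C(\Gamma_1+\sqrt{t_*})$. It also shows that $\Lambda_n$ is within $C(\Gamma_1(t_*/n)^{1/8}+\sqrt{t_*})$ in $L^1$ of a copy of $Y_3$. The summation in the proof of Theorem 6 now gives
$$ET_3\le EY_3^2+\varepsilon\Gamma_1^2+C_\varepsilon t_*.\tag{19}$$

It remains to compare $Y_3$ with $Y_1$. The processes $\widetilde B(x)/\lambda(x)$ are independent, with variance rates $\sigma_x^2/\lambda(x)$. The inequality of arithmetic and geometric means gives $(1-w)/(1-p)\ge Mp^{(M-1)/2}$. Therefore
$$\frac{\sigma_x^2}{\lambda(x)}\le\frac{p(x)^2}{M^2}\cdot\frac{1-w(x)}{c(x)},\qquad\text{whereas}\qquad d_x^2\ge\frac{1-w(x^*)}{c(x)}.$$
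Take $\varepsilon$ small. For states with $p^*-p(x)\le\varepsilon$, including $x^*$, we obtain
$$\frac{\sigma_x}{\sqrt{\lambda(x)}}\le(1+C\varepsilon)\frac{p^*}Md_x,\qquad p^*-p(x)\ge(1-C\varepsilon)\frac{p^*}M\Delta_x^{(1)}.$$
By (17) and Jensen's inequality, the maximum over these states has $L^2$ norm at most $(1+C\varepsilon)|Y_1|_2$. By (18), the remaining states contribute at most $C\sqrt{t_*}/\varepsilon$. Hence
$$|Y_3|_2\le(1+C\varepsilon)|Y_1|_2+C\sqrt{t_*}/\varepsilon.$$
Combine this with (19) and Theorem 7, and rescale $\varepsilon$. ∎

## 7 APPLICATION TO COMPLETE NEIGHBORHOODS

Suppose that every other state is an equally likely candidate. The embedded chain then gives $x^*$ less stationary mass than the original chain does. On this basis, Alrefaei and Andradóttir (1997) expected Algorithm 1 to be the faster of the two, although their experiment showed no clear difference.

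**Proposition 9** *Consider a sequence of such problems satisfying Assumption 2 with fixed $\delta$. Suppose that $|\mathcal S|\to\infty$ and $ET_1/t_*\to\infty$. Put $\bar w=\sum_xw(x)/(|\mathcal S|-1)$. Then*
$$\frac{ET_1}{ET_2}=2-\bar w+o(1)\ge1+\delta-o(1).$$

*Proof.* Here $P(x,z)=\bar w\pi(z)$ for $z\ne x$, and $\max_x\pi(x)\le1/(\delta|\mathcal S|)$. Thus
$$\kappa(x,z)=\frac1{\bar w}\Big(\frac1{\pi(x)}+\frac1{\pi(z)}\Big),\qquad c(x)=\bar w\pi(x)(1-\pi(x)).$$
By (15), both Brownian motions may be taken to have independent coordinates. The variance rates are $(2-\bar w)/(\bar w\pi(x))$ for $B^{(1)}$ and $(1+o(1))/(\bar w\pi(x))$ for $B^{(2)}$, uniformly in $x$. Moreover,
$$\Delta_x^{(2)}=\Delta_x^{(1)}\,\frac{1-\pi(x^*)-\pi(x)}{1-\pi(x)}=(1+o(1))\Delta_x^{(1)}.$$
Covariance comparison gives $EY_1^2/EY_2^2=2-\bar w+o(1)$. Parts 1 and 2 of Theorem 7 complete the proof. ∎

Discarding the holding times changes the gaps negligibly here, but it removes a fixed fraction of the variance. A comparison of stationary probabilities does not detect this effect.

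## 8 CONCLUSION

Beyond the time $t_*$, the visit counts of a finite Markov chain admit a Brownian approximation in every seminorm, with a universal constant. For lazy reversible chains, this threshold is sharp in order. For the stochastic ruler method under Assumptions 1 and 2, the approximation gives the leading constant of the mean convergence time of Algorithm 1 whenever that time greatly exceeds the cover time. In the same regime it confirms the predicted comparison with Algorithm 2 under (1), and with Algorithm 3 when the ruler covers the observations. It reverses the prediction for large complete neighborhoods.

The results do not determine the leading constant when convergence occurs within a bounded multiple of the cover time. For nonreversible chains, we have not shown that the threshold $t_*$ is necessary. The exponents $1/8$ and $1/24$ have not been optimized.
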